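# Opportunistic Routing under Hidden Channel Memory: Exponential Regret without Probing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the learning of opportunistic routes in an $N$-node network when successive transmissions of a packet are statistically dependent. Packets see independent channel realizations, and regret over $T$ packets is measured against the best rank ordering of the nodes. If only data packets may be sent, a hidden Markov chain with four states already forces regret exponential in $N$. The base of the exponential tends to 2 as the number of states grows. This base is optimal: on every channel with per-packet loss at most $L$ and gap $\Delta$, we achieve regret $O(2^NL^2(\log T+N\log N)/\Delta)$. The coefficient of $\log T$ is tight up to an absolute constant in the worst case, when the number of states and the packet lifetime are unrestricted. Probing removes the exponential. For a fixed, known number $M$ of states, a finite lifetime and a known gap, the coefficient becomes a polynomial of degree $O(M)$, and degree $\Omega(M)$ is necessary.**

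***Index Terms*—Opportunistic routing, regret lower bounds, hidden Markov channels, probing, multi-armed bandit.**

## I. Introduction

An opportunistic router broadcasts a packet and then picks a relay among the nodes that heard it. Lott and Teneketzis [1] showed that, when the reception statistics are known, it is optimal to fix a rank ordering of the nodes and always pick the highest-ranked receiver.

When the statistics are unknown, the ordering must be learned. Bhorkar and Javidi [2] obtained logarithmic regret with the help of probing packets. Tehrani, Zhao and Javidi [3] used data packets alone. They noted that regarding each ordering as a bandit arm gives regret of order $N!\log T$, and gave a local learning rule whose stated regret is polynomial in the number of unknowns. Later algorithms use Thompson sampling [4] or scheduled dummy packets [5].

The model of [3] permits any dependence among the receivers of one transmission, but none between transmissions. A common interferer or an unobserved primary user violates this assumption. The approach with $N!$ arms survives such dependence, since it needs only independence between packets. It is thus natural to ask how much of the improvement over $N!$ survives, and whether probing remains dispensable.

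In this paper we answer both questions.

- *Polynomial regret does not survive one slot of memory.* A bounded-degree network driven by four hidden states is as hard as a bandit with $\Omega(3^{N/6})$ arms. For a fixed number $M$ of states and large $N$, the number of arms rises to $2^{(1-O(1/\log M))N}$ (Theorem 1).
- *Factorial regret is never necessary.* With bounded losses, the coefficient of $\log T$ is at most that of a bandit with $O(2^N)$ arms, whatever the dependence (Theorem 2). Theorem 1 matches this up to an absolute constant, using a number of states and a lifetime exponential in $N$.
- *Probing gives an exponential advantage.* For fixed, known $M$ and finite lifetime, polynomially many probes find a near-optimal ordering. The degree of the polynomial is linear in $M$, and must be (Theorems 3 and 4).

Exponential lower bounds from combination locks are familiar in partially observed control [6]. The closest construction is that of Tian et al. [7], in which random bits conceal which of two parallel states is good. Our four-state example adapts this idea to a stationary channel on which the learner may retransmit at will. That lock uses too many nodes per choice to reach base 2, so we introduce a second network in which the ordering acts as a timer. For a hidden state that stays fixed during an episode, exponents linear in $M$ were established in [8], [9].

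Our upper bounds also borrow ideas. Counting what a policy class can reach in a deterministic environment is central to [10], which also separates generative from online access. Our algorithm combines such a count with trajectory reuse [11], policy elimination [12] and an estimator in the style of implicit exploration [13]. The probing analysis is a quantitative form of the equivalence test for probabilistic automata [14]. To our knowledge, neither the optimal base nor the separation between the models of [2] and [3] was previously known.

## II. Problem Statement

The nodes are $\Omega=\{1,\dots,N\}$, $N\ge3$, with source 1 and destination $N$. The slots of a packet's life are $n=0,1,\dots$. A *channel* is a distribution over arrays $\omega=(S_{n,i})$, where $S_{n,i}\ni i$ is the set of nodes that would hear node $i$ in slot $n$. Packets are routed one after another, each under an independent draw of $\omega$.

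An *$M$-state channel* has an unobserved time-homogeneous Markov chain $(X_n)$ with at most $M$ states and an arbitrary initial law. Given the chain, the sets $S_{n,i}$ are independent with laws $P(\cdot\mid i,X_n)$. Routing decisions do not affect the chain. The case $M=1$ is the local broadcast model of [3].

One node holds the packet at a time. In each slot the holder $i$ drops the packet or transmits it at a known cost $c_i>0$. A central controller then observes $S_{n,i}$. If $N\in S_{n,i}$, the packet is delivered. Otherwise the controller chooses the next holder from $S_{n,i}$, possibly $i$ itself. A packet still undelivered after $H$ transmissions is dropped. Our lower bounds allow $H=\infty$, as in [3].

The *loss* of a packet is its total transmission cost, plus $R>0$ if it is dropped. Up to an additive constant, this is cost minus delivery reward.

An *ordering* ranks the nodes, with $N$ on top, and always selects the highest-ranked receiver. Let $\Pi$ consist of the orderings and the policy that drops at once, so $|\Pi|\le N!$. Let $\ell(\pi)$ be the expected loss of $\pi$, and $\ell^*=\min_{\pi\in\Pi}\ell(\pi)$. The *gap* $\Delta$ is the least positive value of $\ell(\pi)-\ell^*$, or $\infty$ if there is none. The regret is

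$$U_T=\mathbb E[\text{total loss of }T\text{ packets}]-T\ell^*.$$

**Problem (P)** Determine how the best achievable regret scales with $N$ when the channel is unknown.

The learner may use any randomized, history-dependent policy and may know $T$. Until Section V it sends only data packets. In the upper bounds, $L$ is a known bound on the loss of any policy in $\Pi$ on any packet, for example $R+Hc_{\max}$ with $c_{\max}=\max_i c_i$. Logarithms are natural.

## III. Lower Bounds without Probing

### A. Two Hard Networks

Each network has $k\ge1$ stages. It carries a reference channel $\mathbf P_0$ and a channel $\mathbf P_a$ for each of $K$ *keys* $a=(A_1,\dots,A_k)$. We first describe what the two networks share.

The destination can hear only three *exits* $u^+,u^-,u^0$, and no other node hears an exit. The source and the remaining relays are *inner* nodes. Let $D$ be the least number of slots needed to reach an exit. Fix $H>D$ and $0<\delta\le R/16$, and define

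$$v(s)=\frac R2+\frac{R}{2^{s+1}},\qquad \epsilon=\frac{4\delta}{v(H-D-1)}\le\frac{8\delta}R\le\frac12 .$$

Inner nodes have cost $R/(4D)$. The exit $u^0$ has cost $v(H-D)-\delta$ and always delivers. The exits $u^\pm$ have cost $R/4$, and their transmissions are called *attempts*.

The reception set of an inner transmission is either deterministic or determined by a random sign, its *coin*, which the set reveals. Under $\mathbf P_0$ all coins are fair and all attempts succeed with probability $1/2$, independently.

Slots are grouped into frames $f=0,1,\dots$. Under $\mathbf P_a$ there are hidden independent fair signs $z_{-1},z_0,z_1,\dots$, and some coins and attempts are *coupled* to them. A coupled attempt by $u^x$ in frame $f$ succeeds with probability $(1+\epsilon xz_{f-1})/2$. Anything not coupled behaves as under $\mathbf P_0$.

*1) The layered network:* A frame is one slot. Stage $r$ has nodes $(r,A,x)$ with label $A\in\{1,\dots,q\}$ and sign $x=\pm1$.

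- The source, with coin $y$, is heard by the $q$ nodes $(1,\cdot,y)$.
- Node $(r,A,x)$, with coin $y$, is heard by the $q$ nodes $(r+1,\cdot,xy)$ if $r<k$, and by $u^{xy}$ and $u^0$ if $r=k$.

Under $\mathbf P_a$, in frame $f$, the source's coin is $z_f$ and the coin of $(r,A_r,\pm1)$ is $z_{f-1}z_f$. All attempts are coupled. The hidden state is $(z_{f-1},z_f)$, so

$$N=2qk+5,\qquad D=k+1,\qquad M=4,\qquad K=q^k .$$

A packet that reaches an exit visits one node per stage. Its *key* is the list of their labels.

Here $\mathbf P_0$ is memoryless. Each $\mathbf P_a$ is stationary, gives every transmission the same marginal law as $\mathbf P_0$, and makes receptions two or more slots apart independent.

*2) The timer network:* Fix $b\ge1$. Stage $r$ has *gates* $g_r^\pm$, *timers* $t_{r,1},\dots,t_{r,b}$ and *bridges* $h_r^\pm$. There are also two final gates $g_{k+1}^\pm$.

A frame has $F=(b+2)2^{b+1}$ slots. It consists of one *window* of $b+2$ slots for each pair $(x,A)$ with $x=\pm1$ and $A\subseteq\{1,\dots,b\}$. The windows with $x=+1$ come first. For each $x$, the sets $A$ appear in decreasing lexicographic order of their indicator vectors.

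Stage $r$ is active in the frames $f\equiv r\pmod 2$. In window $(x,A)$ of such a frame, with $A=\{j_1<\dots<j_p\}$, consider the path $g_r^x,t_{r,j_1},\dots,t_{r,j_p}$.

- In slot $s$ of the window, $1\le s\le p$, the $s$th node of the path is heard by the next one.
- In slot $b+1$, the last node of the path, with coin $y$, is heard by $h_r^{xy}$.
- In slot $b+2$, each bridge $h_r^{x'}$, with coin $y'$, is heard by $g_{r+1}^{x'y'}$.

In the first slot of each even frame, the source, with coin $y$, is heard by $g_1^y$. In the first slot of each frame $f\equiv k+1\pmod2$, the gate $g_{k+1}^x$ is heard by $u^x$ and $u^0$. Every other inner transmission is heard only by its sender.

Under $\mathbf P_a$, the source's coin in frame $f$ is $z_f$. The two coins of stage $r$ in a window $(x,A_r)$ are $z_{f-1}w$ and $wz_f$, where $w$ is a hidden fair sign drawn afresh for each window. Attempts in the second slot of a frame are coupled. The hidden state consists of $z_{f-1}$, $z_f$, $w$ and the slot index modulo $2F$, so

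$$N=(b+4)k+7,\quad D=(k+1)F+1,\quad M=16F,\quad K=2^{bk}.$$

The *key* of a packet lists, stage by stage, the set $A$ of the window in which it moved to a bridge.

### B. The Optimal Policy under a Known Model

We first show that a packet learns nothing about $a$ unless it gets every stage right.

*Lemma 1:* Under $\mathbf P_a$ and any policy, given all earlier observations, every coin is fair and every attempt succeeds with probability $1/2$. The only possible exception is the first attempt of a packet with key $a$, whose success probability may be $(1\pm\epsilon)/2$.

*Proof:* Fix a finite transcript of one packet. The policy's choices contribute a factor to its probability that does not depend on the hidden signs, so we may regard the transmitters as fixed.

Form a graph whose vertices are the hidden signs and a root standing for the constant $+1$. Each observed coupled coin is the product of two vertices. Draw it as an edge between them. In a single frame, coins come only from the source or only from one stage. In the timer network this is because consecutive stages are active in different frames. The edges of frame $f$, if any, therefore take one of three forms:

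- an edge from the root to $z_f$;
- an edge from $z_{f-1}$ to $z_f$;
- some of the edges of two paths $z_{f-1},w,z_f$ and $z_{f-1},w',z_f$.

In the last case at most one path is complete. Indeed, seeing both coins of a window requires moving to a bridge in that window, which happens once per stage.

Thus the edges of each frame form a forest. All its vertices are new, except possibly one, which is the root or $z_{f-1}$. The whole graph is therefore a forest. It follows that the coins are independent and fair. Given the coins, a hidden sign is determined if it is connected to the root, and is fair otherwise.

Suppose the first attempt occurs in frame $f$. No coin occurs in that frame or later, so each later coupled attempt involves a sign that appears nowhere else. Only the first attempt can be biased. This requires $z_{f-1}$ to be connected to the root, and the success probability is then $(1\pm\epsilon)/2$.

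For this connection to exist, every frame $f'$ after the source's last coin and before $f$ must join $z_{f'-1}$ to $z_{f'}$. In the layered network, every visited node of stage $r$ must then have label $A_r$. In the timer network there are at least $k$ such frames. Stage $r$ supplies at most one of them, and only if its bridge is entered in a window with set $A_r$. In both cases the packet has key $a$. ■

Call a packet *risky* if it makes an attempt. Put $\lambda=R/4+v(H-D)$, and note that $\lambda\le R$.

*Lemma 2:* A packet that is not risky loses at least $\lambda-\delta$. Given the history before its first attempt, a risky packet has expected loss at least $\lambda$ under $\mathbf P_0$ and at least $\lambda-2\delta$ under $\mathbf P_a$. Some ordering has expected loss $\lambda-\delta$ under $\mathbf P_0$, and some ordering has expected loss $\lambda-2\delta$ under $\mathbf P_a$. These orderings are thus optimal among all policies.

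*Proof:* Reaching an exit costs at least $R/4$. A packet that is not risky is either dropped or sent by $u^0$, which gives the first claim.

We have $v(0)=R$ and $v(s)=R/4+v(s-1)/2\le R$. Hence $v(s)$ is the least expected remaining loss at $u^\pm$ when $s$ fair attempts are left, and it decreases in $s$. At most $H-D$ attempts are available. By Lemma 1, the expected remaining loss under $\mathbf P_a$ is at least

$$\frac R4+\frac{1-\epsilon}2\,v(H-D-1)=v(H-D)-2\delta .$$

This gives the second claim.

We next find an ordering that, under $\mathbf P_a$, reaches $u^{z_k}$ in $D$ slots. Its first attempt succeeds with probability $(1+\epsilon)/2$, so it attains $\lambda-2\delta$. Rank $u^\pm$ above $u^0$, and $u^0$ above all inner nodes.

In the layered network, rank the nodes $(r,A_r,\pm1)$ above the source, increasing in $r$, and the other inner nodes below it. The coins telescope, so after frame $r$ the holder has sign $z_r$.

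In the timer network, rank the timers $t_{r,j}$ with $j\notin A_r$ below the source. Above the source place the stages in increasing order, followed by the final gates. Within stage $r$, place the gates lowest, then the timers with $j\in A_r$ in increasing order, then the bridges.

Suppose the packet starts frame $r$ at $g_r^x$. It does not move before the windows of sign $x$ begin. For a window $(x,A)$ preceding $(x,A_r)$, let $j(A)$ be the least index at which $A$ and $A_r$ differ. By the lexicographic order, $j(A)\in A\setminus A_r$, and $j(A)$ is nondecreasing from window to window.

Inductively, the packet begins such a window at $g_r^x$ or at a timer $t_{r,j}$ with $j\in A_r$ and $j<j(A)$. That node lies on the window's path. The packet follows the path until $t_{r,j(A)}$ hears it, and declines that relay. It is then not at the end of the path, so no bridge hears it. In window $(x,A_r)$ it follows the path to the end and crosses a bridge to the gate of sign $x(z_{r-1}w)(wz_r)$. As $x=z_{r-1}$ by induction on $r$, this gate is $g_{r+1}^{z_r}$.

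Under $\mathbf P_0$ these orderings also reach an exit in $D$ slots. Moving $u^0$ above $u^\pm$ attains $\lambda-\delta$. ■

### C. Regret under an Unknown Model

By Lemmas 1 and 2, testing a key costs at least $\delta$ under $\mathbf P_0$, and a packet tests at most one key. This leads to the theorem below.

*Theorem 1:* Let $D<H\le\infty$, and consider either of the following families.

(1) *Four hidden states:* the layered network with $q=3$, for which $N=6k+5$ and $K=3^{(N-5)/6}$.

(2) *More hidden states:* the timer network, for which $M=(b+2)2^{b+5}$, $N=(b+4)k+7$ and $K=2^{(N-7)b/(b+4)}$.

Every algorithm without probing, even one that knows the family, obeys two bounds. First, for each $T$ and $\delta=\frac R{16}\min\{1,\sqrt{K/T}\}$, some channel in the family has

$$U_T\ge\frac R{160}\min\{T,\sqrt{KT}\}. \tag{1}$$

Second, for fixed $\delta$, if $U_T(\mathbf P_a)\le T^{o(1)}$ for every key $a$, then

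$$\liminf_{T\to\infty}\frac{U_T(\mathbf P_0)}{\log T}\ge\frac{KR^2}{43\,\delta}. \tag{2}$$

*Proof:* We prove that some key $a$ satisfies

$$U_T(\mathbf P_0)+U_T(\mathbf P_a)\ge\frac{\delta T}4\exp\Big(-\frac{43\,\delta\,U_T(\mathbf P_0)}{KR^2}\Big). \tag{3}$$

We may assume that all regrets are finite. Let $Y$ be the number of risky packets, and $Y_a$ the number of those with key $a$. Lemma 2 gives

$$U_T(\mathbf P_0)\ge\delta\,\mathbb E_0Y,\qquad U_T(\mathbf P_a)\ge\delta\,\mathbb E_a[T-Y]. \tag{4}$$

Choose $a$ with $\mathbb E_0Y_a\le U_T(\mathbf P_0)/(K\delta)$. By Lemma 1 and the chain rule, the relative entropy between the laws of the whole history satisfies

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le-\tfrac12\log(1-\epsilon^2)\,\mathbb E_0Y_a\le\tfrac23\epsilon^2\,\mathbb E_0Y_a\le\frac{43\delta^2}{R^2}\,\mathbb E_0Y_a .$$

The Bretagnolle–Huber inequality [15, Thm. 14.2] states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ for every event $E$. Taking $E=\{Y>T/2\}$ and using (4) proves (3).

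For (1), we are done if $U_T(\mathbf P_0)>\delta T$. Otherwise the exponential in (3) is at least $e^{-43/256}>4/5$, so one of the two regrets is at least $\delta T/10$.

For (2), it suffices to consider horizons along which $U_T(\mathbf P_0)=O(\log T)$. The left side of (3) is then at most $T^{o(1)}$, and taking logarithms gives the claim. ■

In part (1), $\mathbf P_0$ belongs to the model of [3]. An algorithm that guards against one slot of memory therefore pays an exponential coefficient even on a channel that has none.

## IV. A Learning Algorithm for Arbitrary Channels

### A. Counting Trajectories

A *trajectory* is the sequence of holders of a packet. On any one realization, the orderings produce far fewer than $N!$ trajectories.

*Lemma 3:* For every $\omega$, the orderings produce at most $2^{N-2}$ distinct trajectories.

*Proof:* Under an ordering, the holder outranks every other node that has ever received the packet. The next holder is therefore the current one or a first-time receiver.

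Consider the orderings that share a given prefix of the trajectory, after which $s$ relays have never received the packet. We claim that they have at most $2^s$ continuations of any given length. If the next transmission reaches the destination, there is one. Otherwise, suppose it reaches $j$ of those $s$ relays. There are at most $j+1$ next holders, and induction on the length gives at most $(j+1)2^{s-j}\le2^s$ continuations. Initially $s=N-2$. ■

### B. Opportunistic Routing with Elimination

Let $G=2^{N-1}$, which bounds the number of trajectories of $\Pi$, and let $\Lambda=\log(3\,N!\,T^2)$. The algorithm in Fig. 1 credits each packet to all policies that would have routed it identically. Where [3] explores the least traversed node, it favors the least credited policies.

> - *Initialization:* Set $\Pi_1=\Pi$.
> - *Phase $p=1,2,\dots$:* Set $\rho=2^{-p}$, $\gamma=\rho/(2G)$ and $m=\lceil8G\Lambda/\rho^2\rceil$. Set $n_\pi=s_\pi=0$ for $\pi\in\Pi_p$. For each of the next $m$ packets:
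>   - route it by a policy drawn from the distribution $\mu(\pi)\propto e^{-n_\pi}$ on $\Pi_p$;
>   - let $C\subseteq\Pi_p$ contain the policies that agree with every decision made, and put $\xi=\log(1+\gamma/\mu(C))$;
>   - for each $\pi\in C$, add $\xi$ to $n_\pi$ and add $\xi\cdot\text{loss}/L$ to $s_\pi$.
> - *Elimination:* Let $\Pi_{p+1}$ contain the policies whose estimate $s_\pi/(m\gamma)$ is within $2\rho$ of the smallest.

Fig. 1. Learning an ordering from data packets.

*Theorem 2:* On every channel for which the losses of $\Pi$ are bounded by $L$, the algorithm in Fig. 1, which does not know $\Delta$, has

$$U_T\le L+\min\Big\{\frac{576\cdot2^NL^2\Lambda}{\Delta},\ 48L\sqrt{2^N\Lambda T}\Big\}.$$

*Proof:* Condition on the start of a phase. Given $\omega$, trajectories partition $\Pi_p$ into at most $G$ classes, and class $C$ is selected with probability $\mu(C)$. A packet multiplies $\sum_\pi e^{-n_\pi}$ by

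$$1-\gamma+\frac{\gamma^2}{\mu(C)+\gamma},$$

whose conditional mean is at most $1-\gamma+\gamma^2G$. By Markov's inequality, except with probability $N!e^{-\Lambda}$, the phase ends with

$$n_\pi\ge m\gamma(1-\gamma G)-\Lambda\quad\text{for all }\pi\in\Pi_p. \tag{5}$$

Now fix $\pi$. Let $\phi(\omega)\in[0,1]$ be its loss divided by $L$, with mean $\bar\phi$, and let $\beta$ be the probability of its class. Given $\omega$ and the past, a packet multiplies $e^{s_\pi}$ on average by

$$1-\beta+\beta(1+\gamma/\beta)^{\phi}\le1+\gamma\phi .$$

Hence $\mathbb Ee^{s_\pi}\le e^{m\gamma\bar\phi}$ at the end of the phase. The same argument applies to $n_\pi-s_\pi$ and $1-\phi$. Except with probability $2N!e^{-\Lambda}$, all $\pi\in\Pi_p$ therefore satisfy

$$s_\pi\le m\gamma\bar\phi+\Lambda,\qquad n_\pi-s_\pi\le m\gamma(1-\bar\phi)+\Lambda. \tag{6}$$

Together, (5) and (6) give

$$\Big|\frac{s_\pi}{m\gamma}-\bar\phi\Big|\le\gamma G+\frac{2\Lambda}{m\gamma}\le\rho .$$

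This holds in all completed phases with probability at least $1-1/T$, so failure contributes at most $L$ to the regret.

When it holds, a best policy always survives, and every policy used in phase $p$ has excess loss at most $8L2^{-p}$. Since $m\le9G\Lambda4^p$, that phase contributes at most $72LG\Lambda2^p$. For $\theta>0$, the phases with $8L2^{-p}\ge\theta$ contribute at most $576\cdot2^NL^2\Lambda/\theta$ in total. The others contribute at most $\theta T$, and nothing if $\theta=\Delta$. Taking $\theta=\Delta$, or optimizing over $\theta$, gives the two bounds. ■

*Corollary 1:* Let $N\ge12$, and consider algorithms with regret at most $T^{o(1)}$ on every channel with bounded losses. The least achievable value of

$$\sup\ \limsup_{T\to\infty}\frac{\Delta\,U_T}{L^2\log T}$$

is $\Theta(2^N)$, with absolute constants. The supremum is over $N$-node instances with finite $L$ and $\Delta$, with no restriction on costs, lifetime or channel memory.

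*Proof:* Theorem 2 gives the upper bound. For the lower bound take the timer network with $k=1$, $b=N-11$ and $H=D+1$. Then $K=2^{N-11}$, and we may take $L=3R/2$. By (2), it suffices to show that $\mathbf P_0$ has gap $\delta/2$ for small $\delta$.

Trajectory laws under $\mathbf P_0$ do not depend on $\delta$. An ordering that surely reaches an exit in $D$ slots chooses between $u^0$ and $u^x$ for a fair sign $x$. Its excess loss is $0$, $\delta/2$ or $\delta$, and each value occurs. Every other ordering makes an extra inner transmission with positive probability. By the bounds in Lemma 2, its excess is then at least a positive constant independent of $\delta$. Dropping at once has excess at least $\delta$. ■

This example has $M$ and $H$ exponential in $N$. Taking $b=\lfloor\log_2N\rfloor$ instead, and padding with isolated nodes, makes both polynomial and still gives $K=2^{N-O(N/\log N)}$.

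## V. Opportunistic Routing with Probing

We now let the learner send *bursts* of probes between packets. In a burst, any chosen nodes transmit in consecutive slots, one per slot, under a fresh draw of $\omega$. The reception sets are observed, and the transmission costs are added to the regret.

### A. Learning from Short Bursts

Fix an ordering. A *word* of length $s$ is a sequence $(i_0,j_0),\dots,(i_{s-1},j_{s-1})$ with all $i_n\ne N$. Its probability is the probability that $j_n$ is the top node of $S_{n,i_n}$ for every $n<s$. A burst can measure any word. A data packet can follow only words with $i_{n+1}=j_n$.

*Lemma 4:* Let $H<\infty$, $0<\eta\le1$ and $\zeta=(\eta/(64M^2NH))^{2M}$. If two $M$-state channels agree within $\zeta$ on the probability of every word of length less than $2M$, then the trajectory laws of the ordering are within $\eta$ in $\ell_1$ distance.

*Proof:* Put $d=2M$ and $\theta=\eta/(8NdH)$, so that $\zeta=(\theta/(2d))^d$. For each channel, with transition matrix $Q$, form the matrix with entries

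$$\Pr(j\text{ is the top node of }S_{n,i}\mid X_n=x)\,Q(x,x').$$

Let $B_{ij}$ be the direct sum of these two matrices. Let $\mathbf v=(\nu,-\nu')$, where $\nu,\nu'$ are the initial laws. For a word $\sigma$, let $B_\sigma$ be the product of its matrices. Then $\mathbf vB_\sigma\mathbf 1$ is the difference of its two probabilities. For every row vector $\mathbf y$,

$$\sum_j\|\mathbf yB_{ij}\|_1\le\|\mathbf y\|_1. \tag{7}$$

Build an orthonormal set starting from $\mathbf e_1=\mathbf v/\|\mathbf v\|_2$. While some $\mathbf e_lB_{ij}$ is at Euclidean distance more than $\theta$ from the current span, add its normalized residual. The process stops with at most $d$ vectors, spanning a space $V$.

Each $\mathbf e_l$ is a linear combination of vectors $\mathbf vB_\sigma$ with $|\sigma|<d$. Track the largest sum of absolute coefficients in these combinations. Initially it is $1/\|\mathbf v\|_2\le\sqrt d/2$. Since $\|\mathbf e_lB_{ij}\|_2\le\sqrt d$, the coordinates of its projection have absolute sum at most $d$. Each step thus multiplies the tracked quantity by at most $(1+d)/\theta\le2d/\theta$. It follows that

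$$|\mathbf e_l\mathbf 1|\le\frac{\sqrt d}2\Big(\frac{2d}\theta\Big)^{d-1}\zeta=\frac{\theta}{4\sqrt d}.$$

The coordinates of $\mathbf y\in V$ in the orthonormal basis have absolute sum at most $\sqrt d\|\mathbf y\|_1$. With $\mathcal P$ the orthogonal projection onto $V$, we get

$$|\mathbf y\mathbf 1|\le\tfrac\theta4\|\mathbf y\|_1,\qquad\|\mathbf yB_{ij}-\mathcal P(\mathbf yB_{ij})\|_1\le d\theta\|\mathbf y\|_1. \tag{8}$$

Let delivered packets stay at $N$ by setting $B_{NN}=I$ and $B_{Nj}=0$ for $j\ne N$. This preserves (7) and (8). For a holder sequence $\tau=(1,i_1,\dots,i_n)$, put $\mathbf v_\tau=\mathbf vB_{1i_1}\cdots B_{i_{n-1}i_n}$. Define $\tilde{\mathbf v}_\tau$ likewise, applying $\mathcal P$ after each multiplication.

Let $E_n=\sum_\tau\|\mathbf v_\tau-\tilde{\mathbf v}_\tau\|_1$, summed over sequences of $n$ steps. By (7), $\sum_\tau\|\tilde{\mathbf v}_\tau\|_1\le2+E_n$. By (7) and (8),

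$$E_{n+1}\le E_n+Nd\theta(2+E_n),\qquad E_0=0 .$$

Hence $E_H\le2(e^{\eta/8}-1)\le\eta/2$. The distance between the trajectory laws is

$$\sum_\tau|\mathbf v_\tau\mathbf 1|\le E_H+\tfrac\theta4(2+E_H)\le\eta .\qquad ■$$

*Theorem 3:* Let $M$, $L$ and $H<\infty$ be known, and let $0<\eta\le1$. There is an algorithm with probing whose regret on every $M$-state channel with losses bounded by $L$ satisfies

$$U_T\le c_{\max}(MNH/\eta)^{O(M)}\log(2T)+L+\eta LT .$$

The last term can be omitted if $\eta L<\Delta$.

*Proof:* Probe every sequence of $2M-1$ transmitters

$$m=\lceil2\zeta^{-2}\log(2\,N!\,N^{4M}T)\rceil$$

times. This costs at most $2MN^{2M}mc_{\max}$, which is the first term.

There are at most $N!\,N^{4M}$ pairs of an ordering and a word of length less than $2M$. By Hoeffding's inequality, with probability at least $1-1/T$, all their empirical frequencies are accurate within $\zeta/2$. Failure contributes at most $L$.

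Choose any $M$-state channel that matches all these frequencies within $\zeta/2$. If there is none, drop all packets. Otherwise route all packets by the best policy in $\Pi$ for the fitted channel, with losses truncated at $L$. When the frequencies are accurate, Lemma 4 shows that every policy is evaluated within $\eta L/2$. The chosen policy then has excess loss at most $\eta L$, and is optimal if $\eta L<\Delta$. ■

Consider the four-state family with $H=k+2$ and $\delta=R/16$, so that $L=3R/2$ and $c_{\max}\le R$. With probing, the regret per packet falls below any fixed fraction of $R$ at horizons polynomial in $N$. Without probing, by (1), its worst case is at least $R/160$ at every horizon $T\le3^{(N-5)/6}$.

### B. A Lower Bound with Probing

The exponent in Theorem 3 must grow linearly with $M$.

*Theorem 4:* For all $k\ge1$, $q\ge2$ and $k+2\le H\le\infty$, there is a family with $N=2qk+5$, $M=4(k+3)$ and $K=q^k$ on which both conclusions of Theorem 1 hold for algorithms with probing.

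*Proof:* Use the layered network, but couple the source only in slot 0, the nodes $(r,A_r,\pm1)$ only in slot $r$, and attempts only in slot $k+1$. This adds the counter $\min\{n,k+2\}$ to the hidden state.

In any packet or burst, the observed coupled coins are edges of the path from the root through $z_0,\dots,z_k$. As in Lemma 1, all observations are conditionally fair, except an attempt in slot $k+1$ made after all these edges were observed. In that case the transmitters in slots $1,\dots,k$ have labels $A_1,\dots,A_k$. Let $Y_a$ count the packets and bursts in which this happens. Each is counted for at most one key.

Lemma 2 and (4) are unchanged, with $Y$ still counting risky data packets. A burst containing an attempt costs at least $R/4\ge\delta$, so also $U_T(\mathbf P_0)\ge\delta\sum_a\mathbb E_0Y_a$. We can therefore choose $a$ as in the proof of Theorem 1, and the rest of that proof applies. ■

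For fixed $M=4(k+3)$ and $H=k+2$, this gives $K=\Theta(N^{M/4-3})$.

## VI. Conclusion

Polynomial regret from data packets alone does not extend to channels with four hidden states. Under arbitrary dependence within a packet, the orderings are worth $\Theta(2^N)$ bandit arms in the worst-case coefficient of $\log T$. Probing restores polynomial regret for each fixed, known number of states, given a finite lifetime and a known gap.

Our upper bounds concern regret only: the algorithms are centralized and not computationally efficient. We have not determined whether two or three hidden states admit polynomial regret without probing, nor the exact base for a fixed $M\ge4$.
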